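# Mean excess plots of residuals: spurious domains of attraction and valid confidence bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series is usually filtered through a fitted autoregression before a mean excess plot is drawn, and the plot of the residuals is read as a plot of the noise. We ask whether the two show the same domain of attraction. For least squares residuals and noise with finite variance, they do when the extreme value index $\xi$ exceeds $-1/2$. When $\xi<-1/2$ there is a sharp threshold of about $n^{1+1/(2\xi)}$ order statistics. Below it, under regular variation conditions on the left tail, the plot still converges to a straight line, but to the wrong one. Weibull noise can then display a Gumbel tail, a Fréchet tail, or a Weibull tail whose index depends on the fitted order. We show that fitting by a regression quantile avoids the effect in all three domains, to the precision needed for confidence bounds.

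## 1. Introduction

An analyst who wants to know whether a risk is bounded, light-tailed or heavy-tailed often starts with a mean excess (ME) plot. For independent observations the upper part of the plot approaches a line. A negative, zero or positive slope indicates the Weibull, Gumbel or Fréchet domain of attraction (Ghosh and Resnick, 2010). Das and Ghosh (2013, 2015) turn this reading into inference by placing confidence bounds around the plot.

Real data are seldom independent. In both of their applications, Das and Ghosh (2015) first fit an autoregression and then plot its residuals. For ozone concentrations in Zurich this leads them to the Weibull domain, where the largest noise values crowd against an endpoint and a small error in the fit can rearrange them. This raises our question: *if the ME plot of the residuals approaches a line, is it the line of the noise?*

### 1.1. The residual ME plot

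Let $(Z_t)$ be iid with distribution $F$ and finite variance. Suppose $F$ is in the maximum domain of attraction with index $\xi$. Let $(X_t)$ be the stationary solution of
$$X_t=\phi'W_t+Z_t,\qquad W_t=(X_{t-1},\dots,X_{t-p})',$$
where $p\ge1$ is fixed and $\Phi(z)=1-\sum_i\phi_iz^i$ has no zero in $|z|\le1$. Some or all of the $\phi_i$ may vanish. These assumptions hold throughout. Let $\hat\phi$ be the least squares estimator, fitted with an intercept, and put $\hat Z_t=X_t-\hat\phi'W_t$ for $1\le t\le n$.

For numbers $R_1,\dots,R_n$ with order statistics $R_{(1)}\ge\dots\ge R_{(n)}$, let $\hat M(u)=\sum_t(R_t-u)_+/\#\{t:R_t>u\}$. We use in every domain the normalisation that Das and Ghosh (2015) use in the Gumbel case:
$$\mathcal M_n[R](s)=\frac{\big(R_{(\lceil ks\rceil)}-R_{(k)},\ \hat M(R_{(\lceil ks\rceil)})\big)}{R_{(\lceil k/e\rceil)}-R_{(k)}},\qquad 1/k<s\le1 .$$
Here $k=k_n\to\infty$ and $k/n\to0$. Convergence of plots means uniform convergence on $[\epsilon,1]$ for each $\epsilon>0$. The plot of the noise converges in probability to $\mathcal L_\xi$, where
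$$\mathcal L_\gamma(s)=\frac1{e^\gamma-1}\Big(s^{-\gamma}-1,\ \frac{\gamma s^{-\gamma}}{1-\gamma}\Big),\qquad \mathcal L_0(s)=(-\ln s,1).$$
The line $\mathcal L_\gamma$ has slope $\gamma/(1-\gamma)$. Our object is $\hat{\mathcal M}_n=\mathcal M_n[\hat Z]$.

When $\xi<0$, write $\alpha=-1/\xi$, let $x_F$ be the right endpoint of $F$, and put
$$Y_t=x_F-Z_t,\qquad F_+(x)=P(Y_0\le x),\qquad k^*=k_n^*=nF_+(n^{-1/2})=n^{1-\alpha/2+o(1)}.$$
Under the conditions stated in Section 2 we obtain the following limits.

| Setting | Limit of $\hat{\mathcal M}_n$ |
|---|---|
| $\xi>-1/2$, or $k/k^*\to\infty$ | the correct line $\mathcal L_\xi$ |
| $k/k^*\to\lambda\in(0,\infty)$ | a random curve |
| $k/k^*\to0$, bounded noise, $\phi\ne0$ | the Gumbel line $\mathcal L_0$ |
| $k/k^*\to0$, bounded noise, $\phi=0$ | a wrong Weibull line, $\mathcal L_{\xi/(p+1)}$ for symmetric noise |
| $k/k^*\to0$, heavy left tail of index $\nu$ | the Fréchet line $\mathcal L_{1/(\nu-\alpha)}$, with probability at least $1/2$ |

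No density is assumed, and $k$ may grow arbitrarily slowly.

Earlier work gives conditions under which the fitting error is negligible. For heavy tails see Resnick and Stărică (1997), Ling and Peng (2004) and Girard, Stupfler and Usseglio-Carleve (2021). For the largest regression residual see Ivanov and Matsak (2013). Pere, Ilmonen and Viitasaari (2025) treat approximation errors in all three domains, and note that their argument for root-$n$ errors stops at $\xi=-1/2$. The same boundary appears in the comparison of minimax and least squares fits by Ivanov, Matsak and Polotskiy (2015). To our knowledge, the tail that residuals display beyond it has not been determined.

The mechanism behind our Gumbel and Weibull limits comes from Davis and Resnick (1991); see also Lifshits (1997). They showed that finite positive combinations of Weibull-domain variables remain in that domain, while infinite ones pass to the Gumbel domain under regularity conditions. We borrow their use of the Esscher transform. Our coefficients, however, vary with $n$, have random signs, and depend on the observations being plotted.

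Section 1.2 collects tools, and Section 2 proves the limit results. Section 3 gives a fit for which confidence bounds remain valid. Section 4 contains examples.

### 1.2. Miscellany

The plots are invariant under increasing affine maps, so we assume $EZ_0=0$. Constants $C,c>0$ may change from line to line. With $\Sigma=EW_0W_0'$, which is positive definite, we have (Brockwell and Davis, 1991, Chapter 8)
$$\hat Z_t=Z_t+n^{-1/2}\Delta_n'W_t,\qquad \Delta_n:=\sqrt n(\phi-\hat\phi)\Rightarrow\Delta\sim N(0,\operatorname{Var}(Z_0)\Sigma^{-1}).$$
For $d\in\mathbb R^p$,
$$d'W_t=\sum_{j\ge1}c_j(d)Z_{t-j},\qquad \sum_{j\ge1}c_j(d)z^j=\frac{d_1z+\dots+d_pz^p}{\Phi(z)}. \tag{1.1}$$
Each $c_j$ is linear in $d$, with $c_1(d)=d_1$ and $|c_j(d)|\le C|d|\rho^j$ for some $\rho\in(0,1)$.

Let $\bar F=1-F$, $b(t)=F^{\leftarrow}(1-1/t)$ and $H_\xi(y)=(1+\xi y)_+^{-1/\xi}$, with $H_0(y)=e^{-y}$. There is a function $a(\cdot)$, regularly varying with index $\xi$, such that for $1+\xi y>0$,
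$$t\bar F(b(t)+ya(t))\to H_\xi(y),\qquad \frac{\bar F(u+y\,a(1/\bar F(u)))}{\bar F(u)}\to H_\xi(y), \tag{1.2}$$
as $t\to\infty$ and $u\uparrow x_F$ (de Haan and Ferreira, 2006, Theorem 1.1.6). We abbreviate $a=a(n/k)$, $b=b(n/k)$ and $\zeta_t=(Z_t-b)/a$. Finite variance forces $\xi\le1/2$, and the convergence underlying the iid theory is
$$\frac1k\sum_{t=1}^n(\zeta_t-y)_+\xrightarrow{P}\int_y^\infty H_\xi,\qquad 1+\xi y>0. \tag{1.3}$$
Indeed the means converge by (1.2) and Potter's bounds, and truncated summands give variance $O(1/k)$.

For $\xi<0$ we take $a(t)=-\xi(x_F-b(t))$. Then $F_+$ is regularly varying at $0$ with index $\alpha$, and $F_+(a)\asymp k/n$. For each $\alpha'>\alpha$, Potter's bounds give
$$F_+(ux)\le C(1+u)^{\alpha'}F_+(x)\qquad\text{for all }u\ge0\text{ and all small }x. \tag{1.4}$$

Call $H:(y_0,\infty)\to[0,\infty)$, where $y_0\ge-\infty$, a *tail function* if it is continuous, nonincreasing, strictly decreasing where positive, integrable at $\infty$, and $H(y_0+)>1$. With $T(y)=\int_y^\infty H$ and $Q=H^{-1}$, put
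$$\mathcal M[H](s)=\frac{\big(Q(s)-Q(1),\ T(Q(s))/s\big)}{Q(1/e)-Q(1)}.$$
In particular $\mathcal M[H_\gamma]=\mathcal L_\gamma$.

**Lemma 1.1.** *Let $(U_t)$ be an increasing affine image of $(R_t)$, and let $T_n(y)=k^{-1}\sum_t(U_t-y)_+$. If $T_n(y)\to T(y)$ for all rational $y>y_0$, then $\mathcal M_n[R]\to\mathcal M[H]$.*

*Proof.* The function $T_n$ is convex, with right derivative $-H_n$, where $H_n(y)=k^{-1}\#\{t:U_t>y\}$. Since $T$ is continuously differentiable, $T_n\to T$ and $H_n\to H$ locally uniformly. Hence $U_{(\lceil ks\rceil)}\to Q(s)$ uniformly on $[\epsilon,1]$. Finally, the empirical ME function of $(U_t)$ is $T_n/H_n$. ∎

By Skorokhod's representation, the lemma also applies to joint convergence in distribution, with a random $H$ and a random affine map.

## 2. Limit results for residual ME plots

### 2.1. The correct line and its threshold

**Theorem 2.1.** *We have $\hat{\mathcal M}_n\xrightarrow{P}\mathcal L_\xi$ in each of the following cases.*

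1. *$\liminf_{t\to\infty}\sqrt t\,a(t)>0$. This holds if $\xi>-1/2$. For $\xi<0$ it means that $k_n^*$ is bounded.*
2. *$\xi<0$, $E|Z_0|^r<\infty$ for some $r>1+\alpha$, and $k/k^*\to\infty$.*

*Proof.* By tightness we may work on $\{|\Delta_n|\le K\}$. There $|\hat Z_t-Z_t|\le e_t:=K|W_t|/\sqrt n$, and $e_t$ is independent of $Z_t$. Let $T_n$ be the left side of (1.3), and $\hat T_n$ its analogue for the residuals. Fix $y$ with $1+\xi y>0$.

*Case 1.* Choose $z>0$ with $H_\xi(z)>1/2$. By (1.2), for $u$ near $x_F$, the inequality $\bar F(v)\le\bar F(u)/2$ implies
$$v-u\ge z\,a(1/\bar F(u))\ge c\bar F(u)^{1/2}.$$
The bound $v-u\ge c\bar F(u)^{1/2}$ is trivial when $u$ stays away from $x_F$ and $v\to x_F$. Take $v=b+ay'$ with $0<H_\xi(y')<H_\xi(y)/2$. For fixed $\delta>0$ and large $n$ we obtain
$$\bar F(b+ay-x)\le C_\delta x^2\qquad\text{for all }x>\delta a.$$
The expected number of $t$ with $e_t>\delta a$ and $Z_t+e_t>b+ay$ is therefore at most
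$$C_\delta K^2E\big[|W_0|^2;\ K|W_0|>\delta a\sqrt n\big].$$
This tends to $0$, because $a\sqrt n\ge c\sqrt k$. If there is no such $t$, then $T_n(y+\delta)\le\hat T_n(y)\le T_n(y-\delta)$. Apply (1.3) and Lemma 1.1.

*Case 2.* Here $F_+(a)/F_+(n^{-1/2})\to\infty$, so $a\sqrt n\to\infty$. We have
$$|\hat T_n(y)-T_n(y)|\le\frac1k\sum_t\frac{e_t}a\,1\{Y_t\le Ca+e_t\}.$$
By (1.4), the right side has mean at most $CE[(e_0/a)(1+e_0/a)^{r-1}]\to0$. ∎

**Theorem 2.2.** *Let $\xi<0$, $E|Z_0|^r<\infty$ for some $r>1+\alpha$, and $k/k^*\to\lambda\in(0,\infty)$. Then*
$$\hat{\mathcal M}_n\Rightarrow\mathcal M[H^{\Delta}],\qquad\text{where } H^d(y)=\lambda^{-1}E(d'W_0-y)_+^\alpha .$$
*The limit differs from $\mathcal L_\xi$ whenever the first coordinate of $\Delta$ is positive.*

*Proof.* We claim that if $|w(x)|\le C(1+|x|)$, then
$$\frac1k\sum_t\big(w(W_t)-\sqrt nY_t\big)_+\xrightarrow{P}\frac{E\,w(W_0)_+^{\alpha+1}}{\lambda(\alpha+1)}. \tag{2.1}$$
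Given the past, the $t$th summand has mean $\int_0^{w(W_t)_+}F_+(u/\sqrt n)\,du$. Consider first the terms with $|W_t|\le M$. Their martingale part, divided by $k$, has variance $O(1/k)$. Their conditional means are handled by the ergodic theorem, since $(n/k)F_+(u/\sqrt n)\to u^\alpha/\lambda$ locally uniformly. By (1.4), the other terms contribute at most $CE[(1+|W_0|)^r;|W_0|>M]$ in mean. Letting $M\to\infty$ proves (2.1).

The brackets $w(x)=d'x-y\pm\delta|x|$ show that (2.1) holds for $w(x)=d'x-y$ locally uniformly in $d$. Apply Lemma 1.1 to $U_t=\Delta_n'W_t-\sqrt nY_t$.

If $\mathcal M[H^d]=\mathcal L_\xi$, then $d'W_0$ has a finite right endpoint $\omega$, and $H^d(\omega-x)=cx^\alpha$ for small $x$. But $H^d(\omega-x)\le\lambda^{-1}x^\alpha P(d'W_0>\omega-x)$. If $d_1>0$ this is $o(x^\alpha)$, by (1.1) and because $F$ has no atom at $x_F$. ∎

**Remark 2.3.** Our theorems also hold along subsequences. So, under the moment condition of Theorem 2.2, the residual plot converges to $\mathcal L_\xi$ for every intermediate sequence $k$ if and only if $F_+(x)=O(x^2)$ as $x\downarrow0$.

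### 2.2. A spurious Gumbel limit

We now go below the threshold. The left tail of $F$ matters here, since the coefficients in (1.1) can be negative.

**Assumption 2.4.** We have $\xi<0$, and $F$ has a finite left endpoint $x_-$. The function $F_-(x)=P(Z_0-x_-\le x)$ is regularly varying at $0$ with index $\beta>0$.

**Theorem 2.5.** *Under Assumption 2.4, if $\phi\ne0$ and $k/k^*\to0$, then $\hat{\mathcal M}_n\xrightarrow{P}\mathcal L_0$.*

Write $Y_t^+=Y_t$ and $Y_t^-=Z_t-x_-$, and define
$$V_t(d)=\sum_{j\ge1}|c_j(d)|\,Y_{t-j}^{\operatorname{sgn}c_j(d)},\qquad S_t(d)=\sqrt nY_t+V_t(d).$$
Then $\sqrt n\hat Z_t+S_t(\Delta_n)$ does not depend on $t$. Let $q_n(d)$ be the $k/n$-quantile of $S_0(d)$, and let $q_n(d)-\sigma_n(d)$ be its $k/(en)$-quantile.

For each $\delta>0$, the probability $P(V_0(d)\le\delta)$ is bounded away from $0$ on bounded sets of $d$. To see this, make finitely many summands small and bound the rest geometrically. Thus $P(S_0(d)\le2\delta)\ge c_\delta k^*/n$, and $k/k^*\to0$ gives
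$$q_n(d)\to0\quad\text{uniformly on bounded sets.} \tag{2.2}$$

*Proof of Theorem 2.5.* Put $U_t(d)=(q_n(d)-S_t(d))/\sigma_n(d)$. The set $\mathcal O=\{d:c_p(d)\ne0\}$ is the complement of a hyperplane, so $\Delta\in\mathcal O$ almost surely. Fix a compact $\mathcal K\subset\mathcal O$. Lemma 2.6 below shows that, uniformly on $\mathcal K$ and for each real $y$,
$$1/\sigma_n(d)\le n^{o(1)},\qquad \frac nkE(U_0(d)-y)_+^j\to j!\,e^{-y}\quad(j=1,2). \tag{2.3}$$
We must turn this into a law of large numbers at the random point $d=\Delta_n$. We do so by removing short blocks of noise from the estimator.

*Step 1: stability.* Let $m=\lceil\ln^2n\rceil$. Define $\bar U_t(d)$ as $U_t(d)$, but keep only the lags $j<m$ in $V_t(d)$. By (2.3), $|\bar U_t-U_t|\le C\rho^mn^{o(1)}\to0$ on $\mathcal K$. So the moment limits in (2.3) also hold for $\bar U$.

The $j$th term of $V_t(d)$ equals $\max(c_jx_F,c_jx_-)-c_jZ_{t-j}$. Hence $S_t$ and its truncation are Lipschitz in $d$, with a deterministic constant free of $n$. The same is then true of $q_n$ and $\sigma_n$. Moreover $\bar U_t\le q_n/\sigma_n\le n^{o(1)}$. Fix $y$. For large $n$ and $d,d^\circ\in\mathcal K$ with $|d-d^\circ|\le n^{-1/3}$, it follows that
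$$|\bar U_t(d)-\bar U_t(d^\circ)|\le n^{-1/4}\quad\text{whenever either value exceeds }y. \tag{2.4}$$

Let $\chi:\mathbb R^p\to[0,1]$ be Lipschitz and supported in the interior of $\mathcal K$. For $d\in\mathcal K$ put
$$A_t(d)=\chi(d)\Big\{(\bar U_t(d)-y)_+-\frac kne^{-y}\Big\},\qquad A_t^*(d)=(\bar U_t(d)-y+2)_++\frac kn,$$
and set both to zero off $\mathcal K$. Uniformly in $d$,
$$EA_t(d)=o(k/n),\qquad EA_t^*(d)+EA_t^*(d)^2=O(k/n). \tag{2.5}$$
By (2.4), whenever $|d-d^\circ|\le n^{-1/3}$,
$$|A_t(d)-A_t(d^\circ)|\le Cn^{-1/4}A_t^*(d^\circ),\qquad |A_t(d)|\le CA_t^*(d^\circ). \tag{2.6}$$
Finally, $\bar U_t(d)>y$ forces $\sqrt nY_t\le(1+|y|)q_n(d)\le1$. Therefore
$$|A_t(d)|\le n^{o(1)}1\{Y_t\le n^{-1/2}\}+Ck/n. \tag{2.7}$$

*Step 2: removing two blocks.* As the noise is bounded, sample means and covariances have errors $O_P(n^{-1/2})$. The normal equations give
$$\Delta_n=D_n+O_P(n^{-1/2}),\qquad D_n=-n^{-1/2}\Sigma^{-1}\sum_{t=1}^nW_tZ_t.$$
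Replacing one $Z_i$ by $0$ changes $D_n$ by at most $C/\sqrt n$. For $s\le t$, let $D^\circ$ be $D_n$ with $Z_i$ replaced by $0$ for all $i\in(s-m,s]\cup(t-m,t]$. Then $|D_n-D^\circ|\le n^{-1/3}$ for large $n$, and $D^\circ$ is independent of both blocks.

If $t-s\ge m$, the two blocks are also independent of each other. Using (2.6), conditioning on $D^\circ$ and applying (2.5), we get
$$E[A_s(D_n)A_t(D_n)]=E[A_s(D^\circ)A_t(D^\circ)]+O(n^{-1/4})E[A_s^*(D^\circ)A_t^*(D^\circ)]=o(k^2/n^2).$$
If $0<t-s<m$, then $A_s^*(D^\circ)$ is independent of $Y_t$. By (2.6) and (2.7),
$$E|A_s(D_n)A_t(D_n)|\le C\frac kn\Big(n^{-\alpha/2+o(1)}+\frac kn\Big).$$
If $s=t$, then $EA_t(D_n)^2\le CEA_t^*(D^\circ)^2=O(k/n)$. These bounds are uniform in $s$ and $t$. Summing them gives
$$E\Big(\sum_tA_t(D_n)\Big)^2\le o(k^2)+Ckm\big(n^{-\alpha/2+o(1)}+k/n\big)+O(k)=o(k^2).$$

*Step 3: conclusion.* Choose $\mathcal K$ and $\chi$ so that $\chi=1$ on an open set that contains $\Delta$ with probability arbitrarily close to $1$. Step 2 then gives $k^{-1}\sum_t(\bar U_t(D_n)-y)_+\xrightarrow{P}e^{-y}$ for every $y$. By Step 1, and comparison with the levels $y\pm\delta$, the same holds with $U_t(\Delta_n)$ in place of $\bar U_t(D_n)$. Lemma 1.1 completes the proof. ∎

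**Lemma 2.6.** *Under the conditions of Theorem 2.5, (2.3) holds uniformly on compact subsets of $\mathcal O$.*

*Proof.* It suffices to treat an arbitrary sequence $d=d_n\in\mathcal K$. We omit $d$ and the time index.

*Coefficients.* Let $p_0\ge1$ be the degree of $\Phi$. For $j>p$ we have $c_j=\sum_{i\le p_0}\phi_ic_{j-i}$. The companion matrix of this recursion is invertible, and $|c_p|\ge c$ on $\mathcal K$. So for some $\rho_0\in(0,1)$,
$$\max_{j-p<i\le j}|c_i|\ge c\rho_0^{\,j},\qquad j\ge p. \tag{2.8}$$
For every $N$ there are thus $N$ coefficients of modulus at least some $\delta_N>0$. Hence $P(S\le x)\le\max_\pm F_\pm(x/\delta_N)^N$. Taking $x=n^{-\delta}$ and $N$ large shows that $1/q_n\le n^{o(1)}$.

*Tilting.* Let $dP_\theta=e^{-\theta S}dP/Ee^{-\theta S}$. As $\theta$ increases, $E_\theta S$ decreases continuously from $ES$ to $0$. Choose $\theta=\theta_n$ with $E_\theta S=q_n$. Since $E_\theta S\ge E_\theta V\ge e^{-C\theta}EV\ge ce^{-C\theta}$, (2.2) implies $\theta\to\infty$.

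Let $J_\pm(u)$ have the law of $uY^\pm$ tilted by $e^{-uY^\pm}$. Under $P_\theta$, the variable $\theta S$ is a sum of independent variables distributed as $J_+(\theta\sqrt n)$ and $J_\pm(\theta|c_j|)$, $j\ge1$. By Karamata's Tauberian theorem, as $u\to\infty$,
$$Ee^{-vJ_+(u)}=\frac{Ee^{-u(1+v)Y^+}}{Ee^{-uY^+}}\to(1+v)^{-\alpha},\qquad v>-1.$$
So $J_+(u)$ converges, with all moments, to a gamma law of shape $\alpha$. Likewise $J_-(u)$ converges to one of shape $\beta$. Since also $J_\pm(u)\le Cu$, we have $EJ_\pm(u)^j\le C\min(1,u)$ for $j=1,2,3$.

Consequently the means, variances and third absolute central moments of the summands each add up to at most $C\ln\theta$. In particular $\theta q_n\le C\ln\theta$, which gives $\theta\le n^{o(1)}$.

By (2.8), at least $c\ln\theta$ indices satisfy $\theta|c_j|\ge\sqrt\theta$. The corresponding summands are uniformly close to gamma variables. Put $\Xi=\theta(q_n-S)$, and let $\tau^2$ and $\varphi$ be its variance and characteristic function under $P_\theta$. Then $\tau^2\asymp\ln\theta$, and Lyapunov's theorem gives $\varphi(\omega/\tau)\to e^{-\omega^2/2}$.

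Fix $K$. For large $n$, each of these nearly gamma summands has characteristic function of modulus at most $e^{-c_K\omega^2}$ on $[-K,K]$. This follows from Taylor's formula near $0$ and from locally uniform convergence elsewhere. Hence, with a new $c_K>0$,
$$|\varphi(\omega)|\le e^{-c_K\tau^2\omega^2},\qquad|\omega|\le K. \tag{2.9}$$

*Local limit.* We use smoothing, as in Stone (1965), to show that
$$\sqrt{2\pi}\,\tau E_\theta f(\Xi)\to\int f. \tag{2.10}$$
If $f$ is continuous and integrable with compactly supported Fourier transform, this follows from Fourier inversion, (2.9) and dominated convergence. Esseen's concentration inequality gives
$$\sup_xP_\theta(x\le\Xi\le x+1)\le C\int_{-1}^1|\varphi|\le C/\tau.$$
So $\tau|E_\theta f(\Xi)|\le C\|f\|$, where $\|f\|=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|f|$. A continuous $f$ with $\|f\|<\infty$ is the limit in this norm of its convolutions with Fejér kernels, so it satisfies (2.10). By sandwiching, so do $e^{-x}1\{x>y\}$ and $e^{-x}1\{x\ge y\}$.

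Undoing the tilt gives $Eg(\Xi)=Ee^{\Xi}\cdot E_\theta[e^{-\Xi}g(\Xi)]$. Since $P(\Xi>0)\le k/n\le P(\Xi\ge0)$, (2.10) shows that $Ee^{\Xi}/(\sqrt{2\pi}\tau)\sim k/n$. Therefore
$$\frac nkP(\Xi>y)\to e^{-y},\qquad\frac nkE(\Xi-y)_+^j\to j!\,e^{-y}.$$
The first limit implies $\theta\sigma_n\to1$. As $U=\Xi/(\theta\sigma_n)$ and $\theta\le n^{o(1)}$, (2.3) follows. ∎

### 2.3. A spurious Weibull limit

Next suppose that an autoregression is fitted to data that were independent all along.

**Theorem 2.7.** *Under Assumption 2.4, if $\phi=0$ and $k/k^*\to0$, then*
$$\hat{\mathcal M}_n\Rightarrow\mathcal L_{-1/\bar\alpha},\qquad\bar\alpha=\alpha+N\alpha+(p-N)\beta,\qquad N\sim\mathrm{Binomial}(p,1/2).$$
*In particular, the limit is $\mathcal L_{\xi/(p+1)}$ when $\alpha=\beta$.*

*Proof.* Now $\Delta$ is standard normal, $c_j(d)=d_j$ for $j\le p$, and $c_j(d)=0$ for $j>p$. Fix an open orthant with sign vector $d^\circ$. Let $\alpha_j=\alpha$ if $d_j^\circ=1$ and $\alpha_j=\beta$ otherwise, and put $\bar\alpha=\alpha+\sum_j\alpha_j$. Let $q_n=q_n(d^\circ)>0$.

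By (2.2), independence and Karamata's theorem, for $d$ in this orthant,
$$\frac{Ee^{-vS_0(d)/q_n}}{Ee^{-S_0(d^\circ)/q_n}}\to v^{-\bar\alpha}\prod_j|d_j|^{-\alpha_j},\qquad v>0.$$
Apply the continuity theorem for Laplace transforms of measures (Feller, 1971, XIII.1). The definition of $q_n$ fixes the normalising constant, and we obtain
$$\frac nkP(S_0(d)\le xq_n)\to x^{\bar\alpha}\prod_j|d_j|^{-\alpha_j},\qquad x>0.$$
The variables $(x-S_t(d)/q_n)_+$ are bounded and $p$-dependent, so their sum has variance $O(k)$. Thus
$$\frac1k\sum_t\big(x-S_t(d)/q_n\big)_+\xrightarrow{P}\frac{x^{\bar\alpha+1}}{\bar\alpha+1}\prod_j|d_j|^{-\alpha_j}.$$
The left side is monotone in each $|d_j|$, so the convergence is locally uniform in the orthant. Lemma 1.1 with $U_t=-S_t(\Delta_n)/q_n$ gives the limit $\mathcal L_{-1/\bar\alpha}$ on the event that $\Delta_n$ lies there. Each orthant has limiting probability $2^{-p}$. ∎

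### 2.4. A spurious Fréchet limit

A heavy left tail can pass through the fitting error into the right tail of the residuals. Define the open set
$$\mathcal C=\{d:c_j(d)<0\text{ for some }j\}.$$
Its complement is convex, so its boundary is Lebesgue null. Since $c_1(d)=d_1$, we have $P(\Delta_n\in\mathcal C)\to P(\Delta\in\mathcal C)\ge1/2$. This limit equals $1$ if, for example, $p=1$ and $\phi<0$.

**Theorem 2.8.** *Let $\xi<0$, and let $P(Y_0>x)$ be regularly varying at infinity with index $-\nu$, where $\nu>\max(2,1+\alpha)$. If $k/k^*\to0$, then, conditionally on $\{\Delta_n\in\mathcal C\}$,*
$$\hat{\mathcal M}_n\xrightarrow{P}\mathcal L_{1/(\nu-\alpha)}.$$

*Proof.* Let $x_n=\sup\{x:P(Y_0>x)F_+(x/\sqrt n)\ge k/n\}$. Since $k/k^*\to0$, we have $x_n\to\infty$. Finite variance gives $x_n=O(\sqrt{n/k})=o(\sqrt n)$. By regular variation,
$$P(Y_0>x_n)F_+(x_n/\sqrt n)\sim k/n.$$
For a fixed sequence $\mathbf c=(c_j)$ with $|c_j|\le C\rho^j$, put
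$$V_t=-\sum_jc_jY_{t-j},\qquad U_t(\mathbf c)=(V_t-\sqrt nY_t)/x_n.$$
The tail theorem for linear processes (Mikosch and Samorodnitsky, 2000, Lemma A.3) gives
$$P(V_0>x)/P(Y_0>x)\to\kappa(\mathbf c):=\sum_j(-c_j)_+^\nu.$$
For $y>0$, Potter's bounds and dominated convergence now yield
$$\frac nkE(U_0-y)_+=\frac nk\int_0^\infty F_+\Big(\frac{ux_n}{\sqrt n}\Big)P\big(V_0>(y+u)x_n\big)\,du\to\kappa(\mathbf c)\int_0^\infty\frac{u^\alpha\,du}{(y+u)^\nu}.$$
Call this limit $T_{\mathbf c}(y)$. It is a constant multiple of $\kappa(\mathbf c)y^{\alpha+1-\nu}$.

Let bars denote truncation to the lags $j<m=\lceil\ln^2n\rceil$. Then $E|U_0-\bar U_0|=o(1/n)$. Put $A_t=\min\{M,(\bar U_t-y)_+\}$, so that $(n/k)EA_0\to T_{\mathbf c}(y)-T_{\mathbf c}(y+M)$.

If $A_t>0$, then $Y_t\le n^{-\delta}$ or $\bar V_t>n^{1/2-\delta}$. As $\nu>2$, the second event has probability $O(n^{-1-\delta})$ for small $\delta>0$. Thus for $s<t$,
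$$E[A_sA_t]\le C(k/n)F_+(n^{-\delta})+Cn^{-1-\delta}.$$
By $m$-dependence, $\operatorname{Var}(\sum_tA_t)=O(k)$. Letting $n\to\infty$ and then $M\to\infty$ gives $k^{-1}\sum_t(U_t(\mathbf c)-y)_+\xrightarrow{P}T_{\mathbf c}(y)$.

Now $U_t(\mathbf c)$ is nonincreasing in every $c_j$. The brackets $c_j(d)\pm C\delta\rho^j$ therefore make this convergence locally uniform in $d$ for $\mathbf c=\mathbf c(d)$. The sequence $U_t(\mathbf c(\Delta_n))$ is an increasing affine image of the residuals, and $\kappa(\mathbf c(d))>0$ on $\mathcal C$. Lemma 1.1 applies, with $H(y)$ proportional to $y^{-(\nu-\alpha)}$ on $(0,\infty)$. ∎

**Remark 2.9.** Under Assumption 2.4, Theorems 2.1, 2.2, 2.5 and 2.7 show that $\hat{\mathcal M}_n\xrightarrow{P}\mathcal L_\xi$ *if and only if* $k/k^*\to\infty$. Pickands' estimator, based on the order statistics of ranks $\lceil k/4\rceil$, $\lceil k/2\rceil$ and $k$, does not reveal the error. It is a continuous function of the first coordinate of the plot, so it converges to the same spurious index.

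## 3. Confidence bounds from a different fit

When the plot converges to a wrong line, no band of shrinking width around it can cover the correct one. The remedy is to fit the model near the level at which the plot is drawn. Let $(\tilde\mu,\tilde\phi)$ be any regression quantile of order $1-2k/n$ (Koenker and Bassett, 1978), that is, any minimiser over $(\mu,\vartheta)$ of
$$\sum_t\Big\{(X_t-\mu-\vartheta'W_t)_+-\frac{2k}n(X_t-\mu-\vartheta'W_t)\Big\}. \tag{3.1}$$
Put $\tilde Z_t=X_t-\tilde\phi'W_t$ and $\tilde{\mathcal M}_n=\mathcal M_n[\tilde Z]$. This requires no knowledge of $\xi$ or of its sign.

Chernozhukov (2005) obtained the limit law of such estimators for bounded regressors under a von Mises condition. Step 1 below follows his approach, with the identity of Knight (1998). What we need in addition is control of the whole residual plot.

Write $H=H_\xi$ and $Q=H^{-1}$, define $y_2,y_3$ by $H(y_j)=j$, and let
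$$\varepsilon_n=\sup_{y\ge y_3}\Big|\frac nkP(\zeta_0>y)-H(y)\Big|.$$
By (1.2), $\varepsilon_n\to0$. The next condition is a uniform version of the bias conditions of Das and Ghosh (2015).

**Assumption 3.1.** $\sqrt k\,\varepsilon_n\to0$.

**Theorem 3.2.** *In all three domains and for every intermediate sequence $k$, we have $\tilde{\mathcal M}_n\xrightarrow{P}\mathcal L_\xi$. Under Assumption 3.1, for each $\epsilon>0$,*
$$\sqrt k\sup_{\epsilon\le s\le1}\big|\tilde{\mathcal M}_n(s)-\mathcal M_n[Z](s)\big|\xrightarrow{P}0.$$

*Proof.* Choose $h=h_n\to0$ with $h\ge k^{-1/2}$ and $\varepsilon_n=o(h)$. Under Assumption 3.1 take $h=k^{-1/2}$. It suffices to show that the two plots differ by $o_P(h)$. We may assume $\epsilon<1/e$.

*Step 1: the estimator.* Let $\mathbf W_t=(1,W_t')'$. Parametrise by $v=(v_0,v_*)\in\mathbb R\times\mathbb R^p$ through
$$X_t-\mu-\vartheta'W_t=a(\zeta_t-y_2+hv'\mathbf W_t).$$
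Subtract from (3.1) its value at $v=0$ and divide by $a$. The result is $kh^2v'\Gamma_n+\sum_tR_t(v)$, where
$$\Gamma_n=\frac1{kh}\sum_t\mathbf W_t\Big(1\{\zeta_t>y_2\}-\frac{2k}n\Big),\qquad R_t(v)=\int_0^{hv'\mathbf W_t}\big(1\{\zeta_t>y_2-u\}-1\{\zeta_t>y_2\}\big)\,du.$$
Each $R_t$ is nonnegative and convex. The martingale part of $\Gamma_n$ has variance $O(1/(kh^2))$, and the rest is $O_P(\varepsilon_n/h)$. So $\Gamma_n=O_P(1)$.

For fixed $v$ and $M$,
$$\frac1{kh^2}\sum_tR_t(v)1\{|W_t|\le M\}\xrightarrow{P}\tfrac12|H'(y_2)|\,E[(v'\mathbf W_0)^2;|W_0|\le M].$$
Indeed the sum of conditional means converges by the ergodic theorem, and the martingale part has variance $O(1/(kh))$. By convexity the convergence is uniform on compact sets, and the limit is positive definite for large $M$. So, with probability close to $1$, the centred objective is positive on a large sphere. It is convex and vanishes at $0$, so the minimiser $\tilde v$ satisfies
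$$\tilde v=O_P(1),\qquad\sum_tR_t(\tilde v)\le-kh^2\tilde v'\Gamma_n=O_P(kh^2). \tag{3.2}$$

*Step 2: points entering from below.* Put $\tilde\zeta_t=(\tilde Z_t-b)/a=\zeta_t+h\tilde v_*'W_t$ and $\mathcal J=\{t:\zeta_t>y_2\}$. Let $I$ be a compact interval in $\{0<H<2\}$ whose interior contains $Q([\epsilon,1])$. For $t\notin\mathcal J$ we have $R_t(\tilde v)=(\tilde\zeta_t+h\tilde v_0-y_2)_+$. By (3.2), these indices contribute $O_P(kh^2)=o_P(kh)$ to both $\#\{t:\tilde\zeta_t>y\}$ and $\sum_t(\tilde\zeta_t-y)_+$. This holds uniformly for $y$ in a neighbourhood of $I$.

*Step 3: counts.* Let $N(y,v)=\#\{t\in\mathcal J:\zeta_t+hv'\mathbf W_t>y\}$. We claim that, uniformly in $y\in I$ and $|v|\le K$,
$$N(y,v)=N(y,0)+kh|H'(y)|v_0+o_P(kh). \tag{3.3}$$
Fix $v$ and $\delta>0$, put $w_t=v'\mathbf W_t\pm2\delta|\mathbf W_t|$, and consider
$$1\{\zeta_t>y_2\vee(y-hw_t)\}-1\{\zeta_t>y\}.$$
Given the past, this has constant sign and mean $(k/n)\{H(y_2\vee(y-hw_t))-H(y)+O(\varepsilon_n)\}$. The difference of the values of $H$ is at most $Ch|w_t|$ in modulus. By dominated convergence and the ergodic theorem, the conditional means sum to $kh|H'(y)|Ew_0+o_P(kh)$, uniformly on $I$. With probability tending to $1$, the conditional variances sum to at most $Ckh$ for all $y\in I$.

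On that event, Freedman's (1975) Bernstein inequality for martingales bounds the probability of a deviation $\delta'kh$ by $2e^{-ckh}\le2e^{-c\sqrt k}$, for each $y$ and each fixed $\delta'>0$. A grid of mesh $\delta h$ in $I$ has $O(\sqrt k)$ points, so a union bound applies. Now bracket $(y,v)$ using this grid and a finite $\delta$-net of $\{|v|\le K\}$. Since $Ew_0=v_0+O(\delta)$, letting $\delta\to0$ proves (3.3).

*Step 4: excesses.* Fix $y\in I$. On $\{|\tilde v|\le K\}$, the sum $\sum_{t\in\mathcal J}\{(\tilde\zeta_t-y)_+-(\zeta_t-y)_+\}$ differs from $h\tilde v_*'\sum_tW_t1\{\zeta_t>y\}$ by at most
$$Kh\sum_{t\in\mathcal J}|W_t|\,1\{|\zeta_t-y|\le Kh|W_t|\}.$$
This bound has mean $o(kh)$ by dominated convergence. Also
$$\sum_tW_t1\{\zeta_t>y\}=O_P(\sqrt k)+P(\zeta_0>y)\sum_tW_t=o_P(k).$$

Let $H_n,T_n$ and $\tilde H_n,\tilde T_n$ be the functions of Lemma 1.1 for $(\zeta_t)$ and $(\tilde\zeta_t)$. For each fixed $u$, Steps 2–4 give, uniformly on $I$,
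$$\tilde H_n(y+uh)=H_n(y)+uhH'(y)+o_P(h),\qquad\tilde T_n(y)=T_n(y)+o_P(h).$$
The second relation extends from one $y$ to all of $I$ by integrating the first with $u=0$.

Since $H'\le-c$ on $I$, taking $u=\pm\delta$ shows that $\tilde\zeta_{(i)}=\zeta_{(i)}+o_P(h)$, uniformly for $\epsilon k\le i\le k$. By monotonicity, $\tilde H_n(\tilde\zeta_{(i)})=H_n(\zeta_{(i)})+o_P(h)$. Since $T_n$ has Lipschitz constant $O_P(1)$ on $I$, also $\tilde T_n(\tilde\zeta_{(i)})=T_n(\zeta_{(i)})+o_P(h)$. The plots are ratios of these quantities with denominators bounded away from zero in probability, so they differ by $o_P(h)$. ∎

Thus, under Assumption 3.1, any weak limit of $\sqrt k(\mathcal M_n[Z]-\mathcal L_\xi)$ carries over to $\tilde{\mathcal M}_n$. We make the resulting bounds explicit in the Weibull case. Let $B$ be standard Brownian motion, put $\eta(s)=s^{-1-\xi}B(s)$, and define
$$\mathbb G_\xi(s)=\frac\xi{e^\xi-1}\Big[\Big(\eta(s)-\eta(1),\ \frac1s\int_0^s\eta(u)\,du-\eta(s)\Big)-\big(\eta(1/e)-\eta(1)\big)\mathcal L_\xi(s)\Big].$$

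**Corollary 3.3.** *If $\xi<0$ and Assumption 3.1 holds, then $\sqrt k(\tilde{\mathcal M}_n-\mathcal L_\xi)\Rightarrow\mathbb G_\xi$ on $[\epsilon,1]$. Let $r_\delta$ be the $(1-\delta)$-quantile of $\sup_{\epsilon\le s\le1}|\mathbb G_\xi(s)|_\infty$. Then*
$$P\Big(\mathcal L_\xi(s)\in\tilde{\mathcal M}_n(s)+k^{-1/2}[-r_\delta,r_\delta]^2\ \text{ for all }s\in[\epsilon,1]\Big)\to1-\delta.$$

*Proof.* The limit theorem for the iid tail empirical process and Assumption 3.1 give $\sqrt k(H_n-H)\Rightarrow B\circ H$ on $[y_2,-1/\xi]$. Both $H_n$ and $H$ vanish beyond $-1/\xi$. By Vervaat's lemma, jointly,
$$\sqrt k\big(\zeta_{(\lceil ks\rceil)}-Q(s)\big)\Rightarrow\eta(s).$$
The jumps of $H_n$ are $o_P(k^{-1/2})$, so $H_n(\zeta_{(\lceil ks\rceil)})=s+o_P(k^{-1/2})$. Integration gives
$$\sqrt k\big\{T_n(\zeta_{(\lceil ks\rceil)})-T(Q(s))\big\}\Rightarrow\int_0^s\eta(u)\,du-s\eta(s).$$
The delta method and Theorem 3.2 give the weak limit. The coverage follows because the supremum norm of this nonzero centred Gaussian process has a continuous distribution. ∎

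**Remark 3.4.** We derive this limit directly because Theorem 2.9 of Das and Ghosh (2015) normalises by the sample maximum. The term $-\eta(s)$ in our second coordinate comes from the randomness of the threshold. It has no counterpart in that statement, but the calculation above requires it.

## 4. Examples

### 4.1. Bounded noise

1. For uniform noise on $[0,1]$ we have $\xi=-1$ and $k^*=\sqrt n$. The correct slope is $-1/2$, and least squares residuals show it when $k/\sqrt n\to\infty$. When $k=o(\sqrt n)$ the limiting slope is $0$ for every $\phi\ne0$, and $-1/(p+2)$ for $\phi=0$.

2. For noise with density proportional to $x^{\beta-1}(1-x)^{\alpha-1}$ on $(0,1)$ we have $k^*\asymp n^{1-\alpha/2}$. A spurious line occurs for some $k$ exactly when $\alpha<2$. The two Weibull laws simulated by Das and Ghosh (2015) both have $F_+(x)\asymp x^2$, so they lie just on the safe side.

### 4.2. Noise with a heavy left tail

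Let $P(Y_0>x)=(1+x)^{-3}$, $p=1$ and $\phi<0$. Again $\xi=-1$, and $k^*\sim3\sqrt n$. For $k=o(\sqrt n)$ the plot of the noise has limiting slope $-1/2$, while the plot of the least squares residuals has limiting slope $+1$. Noise that is bounded above thus appears to have a Pareto right tail of index $2$. The fit (3.1) recovers the correct line here and in the examples of Section 4.1.

These results concern a fixed order $p$, and we give no rates for the spurious limits. In particular, they do not show that the Weibull diagnosis of the ozone data is wrong. They show that a straight residual plot is not enough to identify the domain of attraction of the noise.
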